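\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Maximum Admissible Noise in Black-Box Optimization of Overparameterized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissible Noise under Overparameterization}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much adversarial noise a gradient-free method can tolerate when it minimizes the empirical risk of a linear model with $m$ data points and $d\ge m$ parameters. The data and the convex Lipschitz losses are unknown, and only noisy values of the risk are available. Up to logarithmic factors, the maximum admissible noise level for accuracy $\eps$ is $\eps/\sqrt{\min\{m,\kappa\}}$, where $\kappa=\min\{M^2R^2/\eps^2,LR^2/\eps\}$ is formed from the Lipschitz constant, the smoothness constant and the norm of the solution. In particular, the level does not depend on $d$. At high accuracy it equals $\eps/\sqrt m$, whereas general convex functions allow only $\eps/d$, and we attain it in logarithmically many iterations with no assumption on the data. The main tool is an averaging along rays that preserves convexity and places the objective near a linear space of dimension $\tilde O(m)$. We also show that linear structure alone does not explain the result: with many more data points than parameters, the level falls from $\eps/\sqrt d$ to at most $\tilde O(\eps/d^{3/4})$.
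\end{abstract}

\section{Introduction}\label{sec:intro}

In a black-box problem, an algorithm sees only values of the objective, each with an error of size at most $\Delta$. The error may come from rounding, from an inner solver, or from a data owner who perturbs the answers on purpose, so it cannot be averaged away. Gradient-free methods are therefore compared by three criteria: the number $N$ of successive iterations, the number $T$ of oracle calls, and the largest $\Delta$ at which accuracy $\eps$ can still be reached.

Lobanov and Gasnikov \cite{LG} raised the third question for overparameterized problems, in which the model has more parameters than data. They gave the sufficient level $\eps^2/(dLR^2)$. They asked whether it can be improved, and beyond which level convergence becomes impossible. In their analysis, overparameterization enters only through the variance of the stochastic gradient at the solution. This variance vanishes for every deterministic objective, so that condition does not exclude the known hard instances of convex optimization. On those instances, up to logarithms, no method with polynomially many calls tolerates more than
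\begin{equation}\label{eq:general}
\frac{\eps}{\sqrt{d\min\{d,\kappa\}}},
\end{equation}
where $\kappa=M^2R^2/\eps^2$ in the Lipschitz case and $\kappa=LR^2/\eps$ in the smooth case \cite{RL,PPTG}. According to \eqref{eq:general}, every added parameter makes the problem more fragile.

In this paper we take the overparameterization condition literally. As in the model example of \cite{LG}, the objective is an average of $m$ losses of a linear model with $d\ge m$ parameters. We answer both parts of the question for this class with Lipschitz losses. Our contributions are the following.
\begin{itemize}
\item We give a method that tolerates noise $\eps/\sqrt m$, up to one logarithm, for arbitrary unknown data and losses (Theorem~\ref{th:main}). It needs $O(\ln(2MR/\eps))$ iterations and a polynomial number of calls that does not depend on $d$.
\item For well-conditioned data, we show that restarted zero-order SGD already reaches this level (Theorem~\ref{th:sgd}).
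\item We prove a matching impossibility result (Theorem~\ref{th:lower}). The maximum admissible level is thus $\eps/\sqrt{\min\{m,\kappa\}}$ up to logarithms, which exceeds \eqref{eq:general} by a factor of at least $\sqrt d$.
\item We prove that underparameterized linear models tolerate polynomially less noise (Theorem~\ref{th:under}).
\end{itemize}

\subsection{Related works}

\paragraph{Adversarial noise.}
Simulated annealing tolerates noise of order $\eps/d$ on convex functions \cite{BLNR}. Impossibility results were obtained by Singer and Vondr\'ak \cite{SV}, and Risteski and Li \cite{RL} found the threshold for Lipschitz functions. Pasechnyuk-Vilensky et al.\ \cite{PPTG} gave explicit bounds, including the smooth case. These bounds are stated for queries in a ball. However, the Lipschitz hard family of \cite{PPTG} is defined on all of $\R^d$ and stays hidden far from the origin, so distant queries do not help against it. Highly smooth functions are treated in \cite{Loginov}. To our knowledge, the threshold for empirical risks has not been studied.

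\paragraph{Low intrinsic dimension.}
The number of oracle calls can depend on the trace of the Hessian instead of $d$ \cite{Yue,MeZO}. A random embedding reduces a function of $m$ linear forms to a function of $O(m)$ variables \cite{REMBO}. Combined with \cite{BLNR}, this gives the level $\eps/m$ for our problem, which we improve to $\eps/\sqrt m$. The directions of a ReLU network can be read from jumps of its gradient \cite{Milli,CKM}. Lemma~\ref{lem:dir} adapts this idea to general convex losses and noisy values.

\paragraph{Techniques.}
An optimal design \cite{KW} amplifies a uniform error by at most $O(\sqrt D)$ in a function space of dimension $D$. We use this as Lattimore, Szepesv\'ari and Weisz \cite{LSW} do for misspecified linear bandits. Bubeck, Lee and Eldan \cite{BLE} average a convex function towards a center to obtain a surrogate loss. Our new step is an averaging that leaves only polylogarithmically many parameters per loss. The restarts in Section~\ref{sec:sgd} are related to proximity scaling \cite{HS} and iterative localization \cite{FKT}. Our impossibility proofs use the usual hiding argument \cite{SV,RL}, and the scale $1/\sqrt m$ is the one known from reconstruction attacks on databases \cite{DN}.

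\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $B(r)$ for the ball of radius $r$ about the origin, and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O(\cdot)$ omits logarithms. For a convex $\ell:\R\to\R$, the symbol $\ell'$ denotes the right derivative and $\ell''$ the associated nonnegative measure. For unit vectors, $\dist(a,b)=\min\{\|a-b\|,\|a+b\|\}$.

\subsection{Paper Organization}
Section~\ref{sec:prelim} states the problem. Section~\ref{sec:sgd} treats zero-order SGD, and Section~\ref{sec:main} contains the main result. Section~\ref{sec:examples} gives the examples that limit the noise level, and Section~\ref{sec:concl} lists open questions. The proofs of all theorems and lemmas are in the Appendix.

\section{Technical Preliminaries}\label{sec:prelim}
We consider the unconstrained problem
\begin{equation}\label{eq:problem}
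f^*=\min_{x\in\R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m\ell_i(\ip{a_i}{x})\Big\}.
\end{equation}
The labels are part of the losses $\ell_i$. The algorithm knows neither the $a_i$ nor the~$\ell_i$.

\subsection{Assumptions on the Objective Function}
\begin{assumption}\label{as:loss}
Each $a_i$ is a unit vector. Each $\ell_i:\R\to\R$ is convex, $M$-Lipschitz and $L$-smooth, where $L=\infty$ is allowed.
\end{assumption}
\begin{assumption}\label{as:min}
The minimum in \eqref{eq:problem} is attained at a point $x^*\in B(R)$.
\end{assumption}
The norm of a feature vector can be absorbed into its loss. Assumption~\ref{as:loss} covers the hinge, logistic, Huber, absolute and quantile losses. It excludes the quadratic loss, for which the question is trivial: values at distance $t$ determine the coefficients of a quadratic up to $O(\Delta/t)$. Throughout, $0<\eps\le MR$ and
\[
\kappa:=\min\Big\{\frac{M^2R^2}{\eps^2},\ \frac{LR^2}{\eps}\Big\}.
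\]

\subsection{Assumptions on the Oracle}
\begin{definition}[Gradient-free oracle]
At any $x\in\R^d$ the oracle returns $f_\delta(x)=f(x)+\delta(x)$, where $\delta$ is an unknown Borel function with $|\delta|\le\Delta$.
\end{definition}
An iteration is a group of calls chosen before any of their answers is seen. Stochastic oracles are discussed in Remark~\ref{rem:general}.
\begin{definition}[Admissible level]
A level $\Delta$ is admissible with budget $T$ if some randomized algorithm with at most $T$ calls returns, with probability at least $2/3$, a point $\hat x$ with $f(\hat x)-f^*\le\eps$. This must hold for every problem satisfying Assumptions~\ref{as:loss}--\ref{as:min} and every $\delta$. The supremum of such levels is denoted by $\Delta^*(T)$.
\end{definition}

\section{Zero-Order SGD with Biased Gradient}\label{sec:sgd}
We first examine what the standard approach gives. For $Z\sim\mathcal N(0,I_d)$, put \cite{NS}
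\[
f_\sigma(x)=\E f(x+\s Z)\Big|_{s=\sigma},\qquad
g_\sigma(x,Z)=\frac{f_\delta(x+\sigma Z)-f_\delta(x-\sigma Z)}{2\sigma}\,Z .
\]
As an estimate of $\nabla f_\sigma(x)$, the vector $g_\sigma$ has bias at most $\Delta/\sigma$. At distance $r$ from the solution, this costs $r\Delta/\sigma$ in function value. Accuracy requires a small $\sigma$, so we want to decrease $r$ together with $\sigma$. Overparameterization makes this possible. Let $A$ be the matrix with rows $a_i$.

\begin{lemma}\label{lem:mv}
Let $AA^\top\succeq\chi^{-2}I_m$. For all $p\in\R^d$ and $\sigma,q>0$ there are $u\in p+\operatorname{span}\{a_i\}$ and $h\in\partial f(u)$ such that
\[
\|u-p\|\le\chi q\sigma\sqrt m,\qquad \|h-\nabla f_\sigma(p)\|\le2Me^{-q^2/2}.
\]
\end{lemma}
Thus a smoothed gradient is almost a true subgradient at a nearby point, and the ratio $r/\sigma$ can be kept near $\chi\sqrt m$.

\begin{algorithm}[ht]
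\caption{Restarted Zero-Order SGD}\label{alg:sgd}
\textbf{Input}: number of stages $S$, parameters $\sigma_s,\mu_s,K_s$, center $c_0=0$.
\begin{algorithmic}[1]
\For{$s=0,\dots,S-1$}
\State $x_1=c_s$
\For{$t=1,\dots,K_s$}
\State $x_{t+1}=x_t-\frac{2}{\mu_s(t+1)}\big(g_{\sigma_s}(x_t,Z_t)+\mu_s(x_t-c_s)\big)$, with a fresh $Z_t$
\EndFor
\State $c_{s+1}=\frac{2}{K_s(K_s+1)}\sum_{t=1}^{K_s}t\,x_t$
\EndFor
\end{algorithmic}
\textbf{Output}: $c_S$.
\end{algorithm}

\begin{theorem}\label{th:sgd}
Let Assumptions~\ref{as:loss}--\ref{as:min} hold. With suitable parameters, Algorithm~\ref{alg:sgd} achieves $\E f(c_S)-f^*\le\eps$ after $T=\tilde O(mM^2R^2/\eps^2)$ calls in each of the following cases:
\begin{enumerate}
\item[(a)] $\Delta\le\eps/(16\sqrt\kappa)$;
\item[(b)] $AA^\top\succeq\chi^{-2}I_m$ for a known $\chi$, and $\Delta\le\dfrac{c\,\eps}{\chi\sqrt m\,\ln^{3/2}(2MR/\eps)}$.
\end{enumerate}
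\end{theorem}
Part (a) is the routine single-stage bound, which we need for the low-accuracy regime. Part (b) is linear in $\eps$ up to logarithms. For independent uniformly random $a_i$ and $d\ge2m$, one has $\chi=O(1)$ with high probability. For correlated data, however, $\chi$ may be huge or infinite. The next section removes it. The proofs are in Appendix~\ref{app:sgd}.

\section{Main Result}\label{sec:main}
We describe the method for $M=R=1$, which is no restriction after rescaling. It has a precision parameter $\beta\in(0,1/100]$, and it works over any nonempty compact convex set $Q\subseteq B(1)$.

The first step finds the directions in which $f$ varies. Far from the origin, finite differences can use long steps, which makes the noise negligible. Moreover, a random segment there rarely meets the curved parts of two nonparallel losses. So a large change of the gradient along such a segment points along a single~$a_i$.

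\begin{lemma}[Recovery of directions]\label{lem:dir}
Let $\Delta\le\beta$ and $\alpha\in(0,1)$. With two iterations and $\tilde O(m^5d^{7/2}\beta^{-6}\alpha^{-1})$ calls, one can compute a vector $b_0$ and unit vectors $b_1,\dots,b_r$, $r\le m$, with the following property. With probability at least $1-\alpha$, there is a function
\begin{equation}\label{eq:model}
\check f(x)=\mathrm{const}+\ip{w}{x}+\sum_{j=1}^r\psi_j(\ip{b_j}{x}),\qquad w\in\operatorname{span}\{b_0,\dots,b_r\},
\end{equation}
with convex $\psi_j$ and $\sum_j\psi_j''(\R)\le2$, such that $|f-\check f|\le7\beta$ on $B(1)$.
\end{lemma}

The losses are still unknown. Approximating every convex Lipschitz function of one variable to precision $\beta$ takes a number of parameters polynomial in $1/\beta$, and regression with that many parameters amplifies the noise too much. We therefore change the function to be learned.

Let $k=\lceil4\ln(1/\beta)\rceil$, and let $\Gamma$ be a sum of $k$ independent standard exponential variables. With $n_\beta=\lceil1/\beta\rceil$, let $\lambda$ be $\min\{1,\Gamma/(2k)\}$ rounded down to a multiple of $1/n_\beta$. The \emph{radial average} of $f$ around $x\in Q$ is
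\[
\bar f_x(y)=\E_\lambda f\big(x+\lambda(y-x)\big),\qquad y\in Q .
\]
It can be evaluated with error at most $\Delta$ by $n_\beta+1$ calls. With $\bar\lambda=\E\lambda$, convexity gives
\begin{equation}\label{eq:sandwich}
f\big(x+\bar\lambda(y-x)\big)\le\bar f_x(y)\le(1-\bar\lambda)f(x)+\bar\lambda f(y).
\end{equation}
Hence minimizing $\bar f_x$ removes a fraction $\bar\lambda$ of the optimality gap. Unlike additive smoothing, the averaging leaves no residual error. It also makes the function much simpler.

\begin{lemma}[Radial averages have few parameters]\label{lem:dim}
Suppose that the conclusion of Lemma~\ref{lem:dir} holds. For each $x\in Q$ there is an explicit linear space $V_x$ of bounded functions on $Q$, depending only on $x$, $k$ and $b_0,\dots,b_r$, such that
\[
\dim V_x\le9mk^2,\qquad \min_{\phi\in V_x}\ \sup_{Q}|\bar f_x-\phi|\le15\beta .
\]
Moreover, $\bar\lambda\ge1/3$.
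\end{lemma}

Algorithm~\ref{alg:main} fits $\bar f_x$ in this space by least squares on an optimal design.

\begin{algorithm}[ht]
\caption{Radial Averaging Method}\label{alg:main}
\textbf{Input}: set $Q$, point $x_0\in Q$, precision $\beta$, number of steps $N_0$.
\begin{algorithmic}[1]
\State Compute $b_0,\dots,b_r$ by Lemma~\ref{lem:dir}
\For{$t=0,\dots,N_0-1$}
\State Choose a finitely supported design $\pi_t$ for $V_{x_t}$ satisfying \eqref{eq:kw}
\State Evaluate $o(y)=\E_\lambda f_\delta(x_t+\lambda(y-x_t))$ on the support of $\pi_t$
\State Let $\phi_t\in V_{x_t}$ minimize $\|\phi-o\|_{L_2(\pi_t)}$
\State Choose $y_t\in Q$ with $\phi_t(y_t)\le\inf_Q\phi_t+\beta$
\State $x_{t+1}=x_t+\bar\lambda(y_t-x_t)$
\EndFor
\end{algorithmic}
\textbf{Output}: $x_{N_0}$.
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:loss} hold, with arbitrary $m$ and $d$, and let
\[
\Delta\le\frac{c\,\eps}{\sqrt m\,\ln(2mMR/\eps)} .
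\]
For any nonempty compact convex $Q\subseteq B(R)$, Algorithm~\ref{alg:main} returns, with probability at least $0.9$, a point $\hat x\in Q$ with $f(\hat x)\le\min_Qf+\eps$. It uses
\[
N=O\Big(\ln\frac{2MR}{\eps}\Big)\ \text{iterations and}\quad T=\tilde O\Big(m^8d^{7/2}\Big(\frac{MR}{\eps}\Big)^6\Big)\ \text{calls.}
\]
For problem \eqref{eq:problem} under Assumption~\ref{as:min}, a random embedding replaces $d$ by $m$ in this bound, with success probability at least $2/3$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Together with the other results, Theorem~\ref{th:main} determines the threshold.

\begin{corollary}\label{cor:main}
There is a polynomial $T_0$ in $m$ and $MR/\eps$ such that, whenever $d\ge m$, $\kappa\ge25$ and $T\ge T_0$,
\[
\frac{c}{\ln(2mMR/\eps)}\cdot\frac{\eps}{\sqrt{\min\{m,\kappa\}}}\ \le\ \Delta^*(T)\ \le\ C\sqrt{\ln(16T)}\cdot\frac{\eps}{\sqrt{\min\{m,\kappa\}}} .
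\]
\end{corollary}
For the left inequality, use Theorem~\ref{th:main} if $m\le\kappa$. Otherwise use Theorem~\ref{th:sgd}(a) at accuracy $\eps/3$ and Markov's inequality. The right inequality is Theorem~\ref{th:lower} below.

When $\kappa=LR^2/\eps$, the threshold is $\max\{\eps^{3/2}/(\sqrt L R),\ \eps/\sqrt m\}$, to be compared with $\eps^2/(dLR^2)$ in \cite{LG}. Theorem~\ref{th:main} also improves on the general level $\eps/d$ for all $m$ up to $d^2$, apart from logarithms.

Theorem~\ref{th:main} concerns oracle complexity. We have not optimized its exponents, and we do not claim that lines 3 and 6 of Algorithm~\ref{alg:main} run in polynomial time. Both of our methods query points outside $B(R)$. Remark~\ref{rem:far} shows that a dimension-free level requires this.

\begin{remark}[General case]\label{rem:general}
Let $f(x)=\E f(x,\xi)$, where each $f(\cdot,\xi)$ is the loss on a batch of $m$ examples satisfying Assumption~\ref{as:loss}. Suppose that a drawn batch can be evaluated repeatedly with error at most $\Delta$. Then the noise level and the iteration bound of Theorem~\ref{th:main} remain valid, with success probability $2/3$, whatever the total amount of data. Indeed, draw $n=O(M^2R^2/\eps^2)$ batches. By symmetrization and contraction \cite{LT}, with probability $0.9$ their mean is within $\eps$ of $f$ on $B(R)$, up to an additive constant. Apply Lemma~\ref{lem:dir} to each batch with $\alpha=1/(10n)$, fit all batches around the same center, and average the fits. The uniform bound \eqref{eq:fit} is preserved by averaging, and the rest of the proof is unchanged. In particular, single-example oracles of this kind tolerate $\Delta=c\,\eps/\ln(2MR/\eps)$.
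\end{remark}

\section{Hard Examples}\label{sec:examples}
The first example is a consistent linear system with Huber loss, a Lipschitz version of the model example in \cite{LG}. Its losses are smooth and nonnegative, and they all vanish at $x^*$.

\begin{theorem}\label{th:lower}
Let $d\ge m$, $\kappa\ge25$ and $n=\min\{m,\lfloor\kappa/25\rfloor\}$. For every $T\ge1$,
\[
\Delta^*(T)\le5\eps\sqrt{\frac{2\ln(16T)}{n}} .
\]
If $n=m$, the hard instances have $AA^\top=I_m$.
\end{theorem}
So noise of size $t\eps/\sqrt n$ forces $e^{\Omega(t^2)}$ calls for large $t$. The second example shows that Corollary~\ref{cor:main} does not extend to $m>d$ with $\min\{m,d\}$ in place of $m$, even if all losses have a common minimizer.

\begin{theorem}\label{th:under}
For all sufficiently large $d$, with $m=d^4$ and $L=\infty$, there are $M,R,\eps$ with $MR/\eps\le Cd$ such that, for every $T\ge1$,
\[
\Delta^*(T)\le C\sqrt{\ln d}\,\ln(16T)\,\frac{\eps}{d^{3/4}} .
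\]
\end{theorem}
Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:concl}
For overparameterized linear models, the maximum admissible noise is $\eps/\sqrt{\min\{m,\kappa\}}$ up to logarithms. It is governed by the amount of data, and additional parameters cost nothing. Three questions remain open: the exact threshold for $m\gg d$, a polynomial-time method with this tolerance for arbitrary data, and the extension to general smooth losses that are not Lipschitz.

\newpage
\appendix
\begin{center}\LARGE\bf APPENDIX\end{center}

\section{Auxiliary Facts and Results}

\subsection{Optimal design}
Let $V$ be a $D$-dimensional space of bounded functions on a set $Q$. There is a probability measure $\pi$ on at most $D(D+1)/2$ points of $Q$ such that
\begin{equation}\label{eq:kw}
\sup_Q|\phi|\le\sqrt{2D}\,\|\phi\|_{L_2(\pi)}\qquad\text{for all }\phi\in V.
\end{equation}
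A basis of $V$ maps $Q$ to a bounded subset of $\R^D$. On the closure of this set, the Kiefer--Wolfowitz theorem \cite{KW} gives such a measure with constant $\sqrt D$. Moving its atoms slightly gives \eqref{eq:kw}.

\subsection{Concentration}\label{app:conc}
If $\theta$ is uniform on the unit sphere of $\R^d$ and $\|e\|=1$, then $\Prob(|\ip{\theta}{e}|>t)\le2e^{-dt^2/2}$. The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.

\subsection{Uniform convergence}\label{app:vc}
Consider a class of functions bounded by $b$ whose subgraphs have VC dimension at most $v$. For $m$ independent samples, the expected supremum of the difference between empirical and true means is at most $Cb\sqrt{v/m}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}.

\section{Proof of Theorem \ref{th:sgd}}\label{app:sgd}

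\paragraph{Proof of Lemma \ref{lem:mv}.}
Let $z=Ap$, let $G$ be a standard normal variable, and let $G_q$ be $G$ clipped to $[-q,q]$. The number $y_i=\E\ell_i'(z_i+\sigma G_q)$ lies between $\ell_i'(z_i-q\sigma)$ and $\ell_i'(z_i+q\sigma)$. Hence $y_i\in\partial\ell_i(z_i')$ for some $z_i'$ with $|z_i'-z_i|\le q\sigma$. Put
\[
u=p+A^\top(AA^\top)^{-1}(z'-z),\qquad h=\frac1m\sum_iy_ia_i .
\]
Then $Au=z'$, so $h\in\partial f(u)$, and $\|u-p\|\le\chi q\sigma\sqrt m$. Finally, $\nabla f_\sigma(p)=\frac1m\sum_i\E\ell_i'(z_i+\sigma G)a_i$, which differs from $h$ by at most $2M\,\Prob(|G|>q)\le2Me^{-q^2/2}$. \qed

\paragraph{One stage.}
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_i\}$. Fix a stage, condition on its center $c_s$, and omit the index of $\sigma,\mu,K$. Define
\[
F(x)=f_\sigma(x)+\frac\mu2\|\Pi(x-c_s)\|^2,
\]
and let $p$ be its minimizer in the range of $\Pi$. We claim that, if $\Delta\le M\sigma$,
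\begin{equation}\label{eq:stage}
\E F(c_{s+1})-F(p)\le\frac{128\,mM^2}{\mu K}+\frac{2\Delta^2}{\mu\sigma^2}.
\end{equation}
The bias of $g_\sigma$ is $\sigma^{-1}\E[\delta(x+\sigma Z)Z]$. Testing against unit vectors shows that its norm is at most $\Delta/\sigma$. Next,
\[
\|\Pi g_\sigma\|\le\Big(\frac Mm\sum_i|\ip{a_i}{Z}|+M\Big)\|\Pi Z\|,\qquad \E\ip{a_i}{Z}^2\|\Pi Z\|^2\le m+2,
\]
so $\E\|\Pi g_\sigma\|^2\le8mM^2$. For $t>1$, the vector $-\mu(x_t-c_s)$ is a convex combination of earlier estimates. Therefore the projected step direction has second moment at most $32mM^2$.

We now follow \cite{LSB}. Put $D_t=\E\|\Pi x_t-p\|^2$. Expanding the square and using strong convexity gives
\[
\E F(x_t)-F(p)\le\frac{\mu(t-1)}4D_t-\frac{\mu(t+1)}4D_{t+1}+\frac{32mM^2}{\mu(t+1)}+\frac\Delta\sigma\sqrt{D_t}.
\]
The last term is at most $\Delta^2/(\mu\sigma^2)+\mu D_t/4$, and $\mu D_t/4\le\frac12(\E F(x_t)-F(p))$. Move this term to the left, multiply by $t$, sum over $t$, and apply Jensen's inequality. This proves \eqref{eq:stage}.

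\paragraph{Part (a).}
Take one stage with $\sigma=R/(4\sqrt\kappa)$, $\mu=\eps/(2R^2)$ and $K=\lceil1024mM^2R^2/\eps^2\rceil$. Then $\Delta/\sigma\le\eps/(4R)\le M$. Each $\ip{a_i}{Z}$ is standard normal, so
\[
0\le f_\sigma-f\le\min\{M\sigma,\ L\sigma^2/2\}\le\eps/4 .
\]
Hence $f\le F$ and $F(p)\le F(x^*)\le f^*+\eps/2$. Each term on the right of \eqref{eq:stage} is at most $\eps/4$, which proves (a).

\paragraph{Part (b).}
Put $S=\lceil\log_2(16MR/\eps)\rceil$, $\eps'=\eps/(64S)$, $q=\sqrt{2\ln(2MR/\eps')}$ and
\[
r_s=2^{-s}R,\qquad \sigma_s=\frac{r_s}{\chi q\sqrt m},\qquad \mu_s=\frac{\eps'}{r_s^2},\qquad K_s=\Big\lceil\frac{512mM^2r_s^2}{\eps'^2}\Big\rceil .
\]
For small $c$, the hypothesis gives $\Delta\le\eps'/(3\chi q\sqrt m)=\mu_s\sigma_sr_s/3$. Since $r_s\ge\eps/(16M)$ for $s<S$, it also gives $\Delta\le M\sigma_s$.

We work in the range of $\Pi$. Let $w_s$ and $\Phi_s$ be the minimizer and the minimum of the unsmoothed function $f(x)+\frac{\mu_s}2\|x-\Pi c_s\|^2$. Apply Lemma~\ref{lem:mv} at $p$, where $\nabla f_{\sigma_s}(p)=-\mu_s(p-\Pi c_s)$. It gives a point $u$ with $\|u-p\|\le r_s$ at which the unsmoothed function has a subgradient of norm at most $\mu_sr_s+\eps'/R\le2\mu_sr_s$. By strong convexity $\|u-w_s\|\le2r_s$, so $\|p-w_s\|\le3r_s$. By \eqref{eq:stage},
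\[
\E\|\Pi c_{s+1}-p\|^2\le\frac{256mM^2}{\mu_s^2K_s}+\frac{4\Delta^2}{\mu_s^2\sigma_s^2}\le r_s^2 .
\]
Thus $\E\|\Pi c_{s+1}-w_s\|^2\le16r_s^2$. Using $w_s$ as a competitor in the next stage gives $\E\Phi_{s+1}\le\E\Phi_s+32\eps'$. Also $\Phi_0\le f^*+\eps'/2$. Therefore
\[
\E f(c_S)\le\E\Phi_{S-1}+4Mr_{S-1}\le f^*+32S\eps'+8MR\,2^{-S}\le f^*+\eps .
\]
The number of calls is $2\sum_sK_s=O(mM^2R^2S^2/\eps^2)$. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
Throughout this section $M=R=1$.

\subsection{Proof of Lemma \ref{lem:dir}}
Write $\nabla f(x)=\frac1m\sum_i\ell_i'(\ip{a_i}{x})a_i$ and $\omega_i(z,t)=\ell_i''([z-t,z+t])$. The total mass of $\ell_i''$ is at most $2$. By Fubini's theorem, every normal variable $Y$ with standard deviation $\varsigma$ satisfies
\begin{equation}\label{eq:mass}
\E\,\omega_i(Y,t)\le2t/\varsigma .
\end{equation}
Let $\hat\nabla(x)=s^{-1}\sum_{j=1}^d(f_\delta(x+se_j)-f_\delta(x))e_j$. The loss $\ell_i$ contributes to the $j$-th coordinate the number $a_{ij}/m$ times an average of $\ell_i'$ within distance $s$ of $\ip{a_i}{x}$. Hence
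\begin{equation}\label{eq:fd}
\|\hat\nabla(x)-\nabla f(x)\|\le\frac1m\sum_i\omega_i(\ip{a_i}{x},s)+\frac{2\sqrt d\,\Delta}{s}.
\end{equation}

\paragraph{The procedure.}
Set
\[
\eta=\frac{\beta}{4m\sqrt d},\qquad \zeta=\frac{\beta\eta}{8},\qquad s=\frac{4\sqrt d}{\zeta},\qquad \Lambda=\frac{800m^2\sqrt d\,\ln(2m/\alpha)}{\alpha\zeta^3},
\]
and $h=\Lambda s$, $\rho=\Lambda h$. In one trial, draw $X\sim\mathcal N(0,\rho^2I_d)$ and an independent uniform unit vector $U$. Put $X_\pm=X\pm hU$ and compute $v=\hat\nabla(X_+)-\hat\nabla(X_-)$. If $\|v\|\ge\eta$, record $v/\|v\|$.

Perform $J=\lceil50\sqrt d\,\Lambda\ln(2m/\alpha)\rceil$ independent trials. This takes one iteration with $2J(d+1)=\tilde O(m^5d^{7/2}\beta^{-6}\alpha^{-1})$ calls. Let $b_1,\dots,b_r$ be a maximal subset of the recorded vectors with pairwise $\dist>2\beta$. If $r>m$, keep only the first $m$.

\paragraph{Every recorded vector is close to a data vector.}
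Let $z_i=\ip{a_i}{X}$ and $W_i=\omega_i(z_i,h)$. Call a trial \emph{bad} if
\begin{itemize}
\item $W_i,W_j>\zeta$ for some pair with $\dist(a_i,a_j)>\zeta$, or
\item $\omega_i(\ip{a_i}{X_\pm},s)>\zeta$ for some $i$ and some sign.
\end{itemize}
If $\dist(a_i,a_j)>\zeta$, the conditional standard deviation of $z_j$ given $z_i$ is at least $\rho\zeta/\sqrt2$. Applying \eqref{eq:mass} twice gives $\E W_iW_j\le6/(\Lambda^2\zeta)$. By Markov's inequality, a trial is bad with probability at most
\[
\frac{3m^2}{\Lambda^2\zeta^3}+\frac{4m}{\Lambda^2\zeta}\le\frac{7m^2}{\Lambda^2\zeta^3}\le\frac{\alpha}{2J}.
\]
So with probability at least $1-\alpha/2$ no trial is bad, which we now assume. By \eqref{eq:fd}, $v$ is within $3\zeta$ of
\[
v^\circ:=\nabla f(X_+)-\nabla f(X_-)=\frac1m\sum_i\gamma_ia_i,\qquad |\gamma_i|\le W_i\le2,\quad \gamma_i\ip{a_i}{U}\ge0 .
\]
If all $W_i\le\zeta$, then $\|v\|\le4\zeta<\eta$ and nothing is recorded. Otherwise take any $i$ with $W_i>\zeta$. For each $j$, either $|\gamma_j|\le\zeta$ or $\dist(a_i,a_j)\le\zeta$. So $v$ is within $5\zeta$ of the line $\R a_i$. If $v$ is recorded, then
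\begin{equation}\label{eq:close}
\dist(v/\|v\|,a_i)\le5\sqrt2\,\zeta/\eta\le\beta .
\end{equation}
Two vectors within $\beta$ of the same $a_i$ are within $2\beta$ of each other. Hence the maximal subset has at most $m$ elements.

\paragraph{Every relevant data vector is found.}
Call $i$ \emph{curved} if $\omega_i(0,2\sqrt d)>\beta$, and \emph{flat} otherwise. Fix a curved $i$ and consider the event
\[
|\ip{a_i}{U}|\ge\frac1{2\sqrt d},\qquad |z_i|<\frac h{4\sqrt d}.
\]
The first condition has probability at least $3/16$, by the Paley--Zygmund inequality and $\E\ip{a_i}{U}^4\le3/d^2$. The second is independent of it and has probability at least $0.12/(\sqrt d\Lambda)$. So the event has probability at least $1/(50\sqrt d\Lambda)$. With probability at least $1-\alpha/2$, it occurs in some trial for every curved $i$.

In such a trial, the open interval between $\ip{a_i}{X_-}$ and $\ip{a_i}{X_+}$ contains $[-2\sqrt d,2\sqrt d]$, because $h\ge8d$. Thus $W_i\ge|\gamma_i|>\beta>\zeta$. All terms of $\ip{v^\circ}{U}$ are nonnegative, so
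\[
\|v\|\ge\ip{v^\circ}{U}-3\zeta\ge\frac{\beta}{2m\sqrt d}-3\zeta\ge\eta .
\]
Hence $v$ is recorded. By \eqref{eq:close} and maximality, $\dist(a_i,b_{j(i)})\le3\beta$ for some index $j(i)$.

\paragraph{The linear part.}
Let $(u_l)$ be an orthonormal basis of $\{b_1,\dots,b_r\}^\perp$, and let $P$ be the projection onto this subspace. In a second iteration, compute
\[
b_0=\sum_l\frac{f_\delta(2\sqrt d\,u_l)-f_\delta(0)}{2\sqrt d}\,u_l .
\]
A curved index contributes to $b_0$ a vector of norm at most $\|Pa_i\|/m\le3\beta/m$. A flat index contributes a vector within $\beta/m$ of $\ell_i'(0)Pa_i/m$. The noise contributes at most $\Delta\le\beta$. With $w_0=\frac1m\sum_{i\text{ flat}}\ell_i'(0)a_i$, we obtain $\|b_0-Pw_0\|\le4\beta$.

To build $\check f$, replace each curved $a_i$ by the nearer of $\pm b_{j(i)}$, and each flat loss by its tangent at $0$. This changes $f$ by at most $3\beta$ on $B(1)$. Then replace $w_0$ by $w=b_0+(I-P)w_0$, which costs at most $4\beta$. The result has the form \eqref{eq:model}. \qed

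\subsection{Proof of Lemma \ref{lem:dim}}
Put $\lambda^\circ=\Gamma/(2k)$. Regard $\Gamma$ as the $k$-th arrival of a Poisson process of rate one. Conditioning on the number of arrivals up to time $\tau\ge0$ gives
\begin{equation}\label{eq:poisson}
\E(\Gamma-\tau)_+=\E\big(k-\mathrm{Poi}(\tau)\big)_+ .
\end{equation}
By the Chernoff bound, $\E(\lambda^\circ-1)_+\le\frac12\Prob(\mathrm{Poi}(2k)\le k)\le\frac12(2/e)^k\le\beta/2$. Hence $\E|\lambda-\lambda^\circ|\le3\beta/2$. Since $\E\lambda^\circ=1/2$, we get $\bar\lambda\ge1/3$.

\paragraph{One hinge.}
Let $I_j=(2^{-j},2^{1-j}]$. Let $\mathcal W$ be the span of the $4k^2$ functions
\[
z\mapsto z^{1-l}\,\mathbf 1\{z\in I_j\},\qquad 0\le j<k,\quad 0\le l<4k .
\]
We claim that, for every $b\ge0$, the function $z\mapsto\E(\lambda z-b)_+$ is within $4\beta$ of $\mathcal W$, uniformly on $[-2,2]$. Replacing $\lambda$ by $\lambda^\circ$ costs at most $3\beta$. For $z\le2^{1-k}$, every element of $\mathcal W$ vanishes and $\E(\lambda^\circ z-b)_+\le2^{-k}\le\beta$.

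For $z\in I_j$, put $t=2^{-j}/z\in[1/2,1)$ and $\tau=2^{j+1}kb$. A $\mathrm{Poi}(\tau t)$ variable is a $\mathrm{Bin}(\nu,t)$ variable with $\nu\sim\mathrm{Poi}(\tau)$. By \eqref{eq:poisson},
\[
\E(\lambda^\circ z-b)_+=\frac z{2k}\,\E(\Gamma-\tau t)_+=\frac z{2k}\sum_{n\ge0}\Prob(\nu=n)\,\E\big(k-\mathrm{Bin}(n,t)\big)_+ .
\]
The weights $\Prob(\nu=n)$ do not depend on $z\in I_j$, and the $n$-th expectation is a polynomial in $t$ of degree at most $n$. So the terms with $n<4k$ form an element of $\mathcal W$ on $I_j$. For $n\ge4k$, Hoeffding's inequality gives
\[
\E\big(k-\mathrm{Bin}(n,t)\big)_+\le k\,\Prob\big(\mathrm{Bin}(4k,1/2)\le k\big)\le ke^{-k/2}.
\]
These terms sum to at most $e^{-k/2}\le\beta$, which proves the claim.

\paragraph{The whole function.}
Let $V_x$ be spanned by the constants, the linear functions $y\mapsto\ip{b_j}{y}$ for $0\le j\le r$, and the functions $y\mapsto\varphi(\pm\ip{b_j}{y-x})$ for $\varphi\in\mathcal W$ and $1\le j\le r$. Its dimension is at most $m+2+8mk^2\le9mk^2$. Each convex $\psi_j$ can be written as
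\[
\psi_j(\ip{b_j}{x}+z)=(\text{affine in }z)+\int_{[0,\infty)}(z-b)_+\,\nu_j^+(db)+\int_{[0,\infty)}(-z-b)_+\,\nu_j^-(db),
\]
where $\nu_j^\pm$ are nonnegative measures whose masses add up to $\psi_j''(\R)$. Substitute $z=\lambda\ip{b_j}{y-x}$ and average over $\lambda$. The total mass over all $j$ is at most $2$, so by the claim the radial average of $\check f$ is within $8\beta$ of $V_x$. As $\lambda\in[0,1]$, all points involved lie in $Q$. Hence the radial averages of $f$ and $\check f$ differ by at most $7\beta$. \qed

\subsection{Convergence of Algorithm \ref{alg:main}}
Take $\beta=c\,\eps/(\sqrt m\ln(2m/\eps))$ and $\alpha=0.1$, and assume the conclusion of Lemma~\ref{lem:dir}. Fix a step $t$, and let $\phi^*\in V_{x_t}$ be within $15\beta$ of $\bar f_{x_t}$. On the support of $\pi_t$ we have $|o-\phi^*|\le16\beta$. The function $\phi_t-\phi^*$ is the orthogonal projection of $o-\phi^*$ onto $V_{x_t}$ in $L_2(\pi_t)$, so its norm is at most $16\beta$. By \eqref{eq:kw} and $k\ge15$,
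\begin{equation}\label{eq:fit}
\sup_Q|\phi_t-\bar f_{x_t}|\le16\beta\sqrt{18mk^2}+15\beta\le69k\sqrt m\,\beta .
\end{equation}
Let $y^*$ minimize $f$ on $Q$. By \eqref{eq:sandwich}, \eqref{eq:fit} and the choice of $y_t$,
\begin{align*}
f(x_{t+1})\le\bar f_{x_t}(y_t)&\le\bar f_{x_t}(y^*)+140k\sqrt m\,\beta\\
&\le(1-\bar\lambda)f(x_t)+\bar\lambda f(y^*)+140k\sqrt m\,\beta .
\end{align*}
Since $\bar\lambda\ge1/3$ and the initial gap is at most $2$,
\[
f(x_{N_0})-f(y^*)\le2(2/3)^{N_0}+420k\sqrt m\,\beta .
\]
We have $k=O(\ln(1/c)+\ln(2m/\eps))$, so the second term is at most $\eps/2$ for a small absolute $c$. The first is at most $\eps/2$ for $N_0=\lceil3\ln(4/\eps)\rceil$. Each step is one iteration with $O(m^2k^4/\beta)$ calls. The total is therefore dominated by Lemma~\ref{lem:dir}, which gives the stated bound on $T$.

\paragraph{Removing the dimension.}
Let $n=100m$, and let $G\in\R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries. By Appendix~\ref{app:conc}, with probability at least $1-2e^{-8}$ the singular values of $G^\top$ on $\operatorname{span}\{a_i\}$ lie in $[1/2,3/2]$. On this event, $w\mapsto f(Gw)$ satisfies Assumption~\ref{as:loss} in $\R^n$ with Lipschitz constant $3/2$. Also, some $w^*$ with $\|w^*\|\le2$ satisfies $AGw^*=Ax^*$. Apply the first part to this function with $Q=B(2)$, and return $G\hat w$. \qed

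\section{Proofs of Theorems \ref{th:lower} and \ref{th:under}}\label{app:lower}

\subsection{Proof of Theorem \ref{th:lower}}
Put $r=R/\sqrt n$ and $\mu=5\eps/r^2$. Let $\psi(z)=\mu z^2/2$ for $|z|\le r$ and $\psi(z)=\mu r(|z|-r/2)$ otherwise. Since $n\le\kappa/25$, we have $\mu\le L$ and $\mu r\le M$. For $s\in\{\pm1\}^n$ define
\[
f_s(x)=\omega\sum_{j=1}^n\psi(x_j-s_jr),\qquad \omega=\frac{\lfloor m/n\rfloor}{m}\in\Big[\frac1{2n},\frac1n\Big].
\]
This has the form \eqref{eq:problem}: repeat each term $\lfloor m/n\rfloor$ times and let the remaining losses vanish. The minimum is $0$, and it is attained at a point of norm $R$.

Let $s$ be uniform and put $f_0=\E_sf_s$. Then $f_s=f_0+\omega\sum_js_jh(x_j)$, where $h(z)=\frac12(\psi(z-r)-\psi(z+r))$ satisfies $|h|\le\mu r^2=5\eps$. For $\Delta=5\eps\sqrt{2\ln(16T)/n}$, Hoeffding's inequality gives
\[
\Prob\big(|f_s(x)-f_0(x)|>\Delta\big)\le\frac1{8T}\qquad\text{for every }x\in\R^d .
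\]
Let the oracle return $f_0(x)$ where $|f_s(x)-f_0(x)|\le\Delta$, and $f_s(x)$ elsewhere.

Fix the random seed of an algorithm and run it on the values of $f_0$. Its queries and its output $\hat x$ do not depend on $s$. With probability at least $7/8$, the run against the actual oracle is the same. Since $\psi$ is even and convex,
\[
f_s(\hat x)+f_{-s}(\hat x)=2f_0(\hat x)\ge2\omega n\psi(r)\ge5\eps/2 .
\]
So $\hat x$ is an $\eps$-solution for at most half of the vectors $s$. Averaging over the seed, the success probability is at most $1/2+1/8<2/3$ for some $s$. \qed

\begin{remark}\label{rem:far}
Apply the same argument to $f_a(x)=(2\eps/R)|\ip{a}{x}-R|$ with a uniform unit vector $a$, and to $f_0\equiv2\eps$. It shows that a method whose queries lie in $B(\rho)$ cannot tolerate noise $(2\eps\rho/R)\sqrt{2\ln(16T)/d}$, even for $m=1$.
\end{remark}

\subsection{Proof of Theorem \ref{th:under}}
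Let $a_1,\dots,a_m$ be independent $\mathcal N(0,I_d)$ vectors. Their norms will be absorbed into the losses. Put $R=d^{1/4}$ and $b=R\sqrt{2\ln(100m)}$. Let $v$ be uniform on the sphere of radius $R$ and independent of the $a_i$, and put $y_i=\ip{a_i}{v}$. Let $f_v$ be the risk \eqref{eq:problem} with
\[
\ell_i(z)=\begin{cases}|z-y_i|,&|y_i|\le1,\\ \max\{|z|,b\},&|y_i|>1.\end{cases}
\]
Equivalently, $\ell_i(z)=\max\{|z|,b\}+h(z,y_i)$, where
\[
h(z,y)=\mathbf 1\{|y|\le1\}\big(|z-y|-\max\{|z|,b\}\big)\in[-b-1,1].
\]
Let $p=\Prob(|y_1|\le1)\ge1/(3R)$ and $\eps=p/4$. Put $H_v(x)=\E_a\,h(\ip{a}{x},\ip{a}{v})$ for $a\sim\mathcal N(0,I_d)$.

\paragraph{A good event.}
Let $\mathcal E$ be the event that the following hold for both $v$ and $-v$:
\begin{enumerate}
\item[(i)] $\max_i\|a_i\|\le2\sqrt d$ and $\max_i|y_i|\le b$;
\item[(ii)] $\frac1m\sum_i|y_i|\mathbf 1\{|y_i|\le1\}\ge p/3$;
\item[(iii)] $\sup_x\big|\frac1m\sum_ih(\ip{a_i}{x},y_i)-H_v(x)\big|\le\eps d^{-3/4}$.
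\end{enumerate}
Condition (i) fails with probability at most $0.01+o(1)$. The mean of the left side of (ii) is $(1/2-o(1))p$, so (ii) fails with probability $o(1)$ by Chebyshev's inequality. For (iii), the subgraph of $a\mapsto h(\ip{a}{x},\ip{a}{v})$ is a Boolean combination of a bounded number of halfspaces. These subgraphs therefore have VC dimension $O(d)$. By Appendix~\ref{app:vc}, the expected supremum is $O(b\sqrt{d/m})=\tilde O(d^{-5/4})$, while $\eps d^{-3/4}\ge1/(12d)$. Hence $\Prob(\mathcal E)\ge0.9$ for large $d$.

On $\mathcal E$, Assumption~\ref{as:loss} holds with $M=2\sqrt d$, so $MR/\eps\le24d$. The point $v$ minimizes every term of $f_v$. By (ii) and $|z-y|+|z+y|\ge2|y|$, for every $x$,
\begin{equation}\label{eq:pair}
\big(f_v(x)-f_v^*\big)+\big(f_{-v}(x)-f_{-v}^*\big)\ge2p/3>2\eps .
\end{equation}

\paragraph{The vector $v$ is hidden.}
Let $Z\sim\mathcal N(0,1)$ and $y\sim\mathcal N(0,R^2)$ be independent, and put $H_0(x)=\E\,h(\|x\|Z,y)$. Clearly $H_v(0)=H_0(0)$. For $x\ne0$, let $\vartheta$ be the cosine of the angle between $x$ and $v$. Then
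\[
H_v(x)=\E\,h\Big(\|x\|\big(\vartheta y/R+\sqrt{1-\vartheta^2}\,Z\big),\,y\Big).
\]
Condition on $y$ with $|y|\le1$. The laws $\mathcal N(0,1-\vartheta^2)$ and $\mathcal N(0,1)$ are within $\vartheta^2$ in total variation. So restoring unit variance costs at most $(b+2)\vartheta^2$.

It remains to remove the shift $\eta=\vartheta y/R$. Write $h(\cdot,y)$ as the even function $|z|-\max\{|z|,b\}$, bounded by $b$, plus a function bounded by $1$. The Gaussian average of the first part is even in $\eta$ and has second derivative at most $b\,\E|Z^2-1|\le b$ in absolute value. The Gaussian average of the second part is $1$-Lipschitz in $\eta$. Removing the shift thus costs at most $b\eta^2/2+|\eta|$. Altogether,
\[
|H_v(x)-H_0(x)|\le p\,\big(4b\vartheta^2+|\vartheta|/R\big).
\]
For fixed $x$, we have $|\vartheta|\le\sqrt{2\ln(16T)/d}$ except with probability $1/(8T)$. Under this bound and on $\mathcal E$, the value $f_v(x)$ is within $\Delta=C\sqrt{\ln d}\,\ln(16T)\,\eps d^{-3/4}$ of
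\[
f_0(x):=\frac1m\sum_i\max\{|\ip{a_i}{x}|,b\}+H_0(x).
\]

\paragraph{Conclusion.}
Let the oracle return $f_0$ wherever it is within $\Delta$ of $f_v$, and $f_v$ elsewhere. The run of any algorithm on $f_0$ is independent of $v$. The event $\mathcal E$ is invariant under $v\mapsto-v$. So by \eqref{eq:pair}, the probability that $\mathcal E$ holds and this run solves $f_v$ is at most $\Prob(\mathcal E)/2$. The probability that $\mathcal E$ holds and the actual run differs from it is at most $1/8$. Conditionally on $\mathcal E$, the success probability is therefore at most $1/2+1/(8\cdot0.9)<2/3$. Hence it is below $2/3$ for some instance in $\mathcal E$. \qed

\end{document}
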